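# Signature Kernels of Random Sequences: a KPZ Transition at Degree $n^{4/5}$

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sequentialization of Király and Oberhauser turns a static kernel into a kernel for sequences. We study its term of degree $m=o(n)$ on two independent i.i.d. sequences of length $n$. The static kernel is fixed, bounded, not of product form, and has marginal means bounded below by a positive constant. After division by a factor that ignores order, the term concentrates if $m\ll n^{4/5}$. It converges to the solution of the stochastic heat equation if $m/n^{4/5}$ has a positive limit. Its logarithm has Tracy–Widom fluctuations if $n^{4/5}\ll m\le n^{4/5+\delta}$, for a small absolute $\delta>0$. For nonnegative static kernels and all $n^{4/5}\ll m\ll n$, we find its typical exponential order, the growth rates of all positive moments, and its upper large deviations. The results apply to the number of common subsequences of two random words over a fixed alphabet. They give the threshold and the optimal error exponent for detecting a planted common subsequence.

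**Keywords:** signature kernels, string kernels, common subsequences, KPZ equation, Tracy–Widom law

## 1. Introduction

Király and Oberhauser (2019) compare sequences through their ordered moments. Given a static kernel $\mathrm k$, the term of degree $m$ in their sequentialization, in the form of their Remark 4.10(i), is

$$
K_m(x,y)=\sum_{\substack{i_1<\dots<i_m\\ j_1<\dots<j_m}}\ \prod_{r=1}^m \mathrm k(x_{i_r},y_{j_r}). \tag{1}
$$

Their consistency theorem concerns samples from paths of bounded variation. Long random sequences raise two further questions.

(A) Up to which degree do the ordered moments average out the noise?

(B) Beyond that degree, how large must a kernel value be to show that two sequences are related?

We answer both for i.i.d. entries. We split $K_m$ into a factor that ignores order and an *order part* $W$ of mean one. A single parameter governs $W$,

$$
T=\frac{\sigma^4m^5}{2n^4}, \tag{2}
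$$

where $\sigma^2$ is a variance attached to $\mathrm k$. Under Assumption 2.1, and for $m=o(n)$, the answers are as follows.

(a) If $T\to0$, then $W\to1$. If $T$ has a positive limit, $\log W$ converges to the solution of the Kardar–Parisi–Zhang (KPZ) equation at that time. If $T\to\infty$ no faster than a small power of $n$, then $\log W$ has Tracy–Widom fluctuations.

(b) If $\mathrm k\ge0$ and $T\to\infty$ at any speed, then $\log W$ is typically close to $-T/24$. It exceeds this value by $yT$ with probability $\exp(-(\frac{4\sqrt2}{3}y^{3/2}+o(1))T)$. Moreover, $W$ is the likelihood ratio for a planted pair of related subsequences.

For example, the number of common subsequences of length $m$ of two uniform binary words, counted with multiplicity, is typically smaller than its mean by the factor $\exp(-(1+o(1))m^5/(48n^4))$ whenever $n^{4/5}\ll m\ll n$.

### 1.1. Kernels as polymers

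We first explain the exponent informally. Each summand of (1) is an increasing chain of $m$ sites in an $n\times n$ table, so $K_m$ is the partition function of a directed polymer. A typical chain stays within $n/\sqrt m$ of the diagonal. Two independent chains therefore share about $m^{5/2}/n^2$ sites, which is of order $\sqrt T$.

A proof has to overcome three obstacles.

1. **Dependence.** The $n^2$ entries are built from only $2n$ variables. We use the strict inequalities in (1), which make products of a centred kernel along different chains orthogonal.
2. **Unequal letters.** Some letters have larger mean kernel values than others. A fixed point equation and a random marking of the letters remove this effect.
3. **Small values.** For large $T$ the order part is exponentially small, so additive approximations do not suffice. We approximate short blocks with small relative error and multiply them.

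### 1.2. Prior art and literature review

**(i) Kernels and subsequence counts.** String kernels (Lodhi et al., 2002) are the discrete case of (1). Steele (1982) proposed the number of common subsequences as a measure of similarity, and Işlak and Özdemir (2020) studied its moments and its Gaussian limit for fixed $m$. Janson and Szpankowski (2021) treat the occurrences of one long pattern in a random text. Pinsky (2006) proved a law of large numbers for the number of increasing subsequences of length $o(N^{2/5})$ in a random permutation of size $N$, which is the analogue of our first regime. Jeong and Pernice (2026) relate subsequence counts to polymers and study the case where one word is embedded entirely in the other.

**(ii) Alignment and KPZ.** The polymer picture of sequence alignment goes back to Hwa and Lässig (1996). Majumdar and Nechaev (2005) obtained the Tracy–Widom law for Bernoulli matching, where the table is replaced by independent entries. We know of no published KPZ limit for the number of common subsequences of two words over a fixed alphabet.

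**(iii) Polymers with independent weights.** Convergence to the stochastic heat equation through chaos expansions is due to Alberts, Khanin and Quastel (2014a); see also Caravenna, Sun and Zygouras (2017). Krishnan and Quastel (2018) obtained Tracy–Widom limits at intermediate disorder, and Nakashima (2019) found the free energy at high temperature. We borrow the chaos method, and also the fractional moment bound of Comets and Vargas (2006). Sums over paths appear as likelihood ratios in Arias-Castro et al. (2008).

### 1.3. Outline

Section 2 defines the order part and its limit. Section 3 states the theorems, and Section 4 applies them. The main proofs are in Appendices A–C.

### 1.4. Notation

| Symbol | Meaning |
|---|---|
| $[a]$ | $\{1,\dots,a\}$ |
| site $(i,j)$ | the entry in row $i$ and column $j$ |
| chain | a finite set of sites, strictly increasing in both coordinates |
| $\varphi_t$ | the centred normal density of variance $t$ |
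| $\beta(a,p;m)$ | $\binom am p^m(1-p)^{a-m}$ |
| $C,c$ | positive constants that may depend on $\mathrm k,\mu,\nu$ and a moment order $q$ |

## 2. The order part of a signature kernel

### 2.1. Removing the unordered information

**Assumption 2.1** *The letters $X_i\sim\mu$ and $Y_j\sim\nu$, for $i,j\in\mathbb Z$, are independent. The kernel $\mathrm k$ is bounded, measurable, and scaled so that $\iint\mathrm k\,d\mu\,d\nu=1$. The functions*

$$
f(x)=\int\mathrm k(x,y)\,\nu(dy),\qquad g(y)=\int\mathrm k(x,y)\,\mu(dx)
$$

*are bounded below by a positive constant, and $\sigma^2:=\iint(\mathrm k-f\otimes g)^2d\mu\,d\nu>0$.*

This assumption holds throughout. Positive definiteness is not needed.

**Lemma 2.2** *For small $p>0$ there are functions $f_0,g_0$, unique in a fixed uniform neighbourhood of $1$, with the following property. Put*

$$
\kappa=\iint \mathrm k\,(f_0\otimes g_0)\,d\mu\,d\nu,\qquad \mathrm k_p=\mathrm k\,(f_0\otimes g_0)/\kappa,
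$$

*and let $f_1=\int\mathrm k_p\,d\nu$ and $g_1=\int\mathrm k_p\,d\mu$. Then*

$$
(1-p)f_0+pf_1=1,\qquad (1-p)g_0+pg_1=1. \tag{3}
$$

*All four functions are probability densities. Uniformly, $f_0,g_0=1+O(p)$ and $\mathrm k_p=\mathrm k+O(p)$.*

**Proof** The first equation reads

$$
f_0=\Big(1-p+p\kappa^{-1}\int\mathrm k(\cdot,y)g_0(y)\,\nu(dy)\Big)^{-1},
$$

and the second is analogous. On a small uniform ball about $(1,1)$, the right sides are $1+O(p)$ and have Lipschitz constant $O(p)$. The contraction principle gives the solution. The functions $f_1,g_1$ integrate to one by the choice of $\kappa$. By (3), so do $f_0,g_0$. ∎

The function $h=\mathrm k_p-f_1\otimes g_1$ is *degenerate*: it integrates to zero in each variable. Its variance is $\sigma^2+O(p)$.

**Definition 2.3** *Let $R$ be a rectangle of $a$ rows and $b$ columns. Give a chain $M\subset R$ the weight*

$$
\prod_{(i,j)\in M}\mathrm k_p(X_i,Y_j)\prod_{\text{unused rows}}f_0(X_i)\prod_{\text{unused columns}}g_0(Y_j).
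$$

*Let $W(R,m)$ be the average weight of the chains of size $m$. Write $W(a,b,m)$ when $R=[a]\times[b]$. The* order part *is $W=W(n,n,m)$ with $p=m/n$.*

Every weight has mean one, and

$$
K_m(X,Y)=\frac{\kappa^m\binom nm^2}{\prod_{i\le n}f_0(X_i)\prod_{j\le n}g_0(Y_j)}\cdot W .
$$

Permuting either sequence leaves the first factor unchanged. If $f=g=1$, then $f_0=g_0=1$ and $W=K_m/\mathbb EK_m$.

### 2.2. The stochastic heat equation

Let $G$ be space-time white noise. Let $\varrho(t_1,x_1,\dots,t_r,x_r)$ be the density, at increasing times $t_l$, of a Brownian bridge from $(t,x)$ to $(t',x')$. Put

$$
\mathcal W(t,x;t',x')=1+\sum_{r\ge1}\int_{t<t_1<\dots<t_r<t'}\varrho\ dG^{\otimes r}. \tag{4}
$$

This is the fundamental solution of $\partial_tZ=\frac12\partial_x^2Z+ZG$, divided by the heat kernel. The logarithm of $Z$ solves the KPZ equation. Write $\mathcal W(t)=\mathcal W(0,0;t,0)$. We use four published facts.

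- **(F1)** $\mathcal W$ is positive, and its law depends only on $t'-t$. For a partition of $[t,t']$, it is the average over the bridge of the product of the factors $\mathcal W$ of the subintervals (Alberts, Khanin and Quastel, 2014b).
- **(F2)** As $t\to\infty$, $(\log\mathcal W(t)+t/24)/(t/2)^{1/3}$ converges to the GUE Tracy–Widom law (Amir, Corwin and Quastel, 2011).
- **(F3)** For every $q>0$, $t^{-1}\log\mathbb E\mathcal W(t)^q\to(q^3-q)/24$ (Das and Tsai, 2021).
- **(F4)** For $s,t\ge1$, $\mathbb P(\log\mathcal W(t)\le-t/24-st^{1/3})\le Ce^{-cs^{3/2}}$. This is a weak form of the bound of Corwin and Ghosal (2020).

## 3. Limit theorems: from sequences to the KPZ equation

In Theorems 1 and 2, $n\to\infty$, $1\le m=o(n)$, and $T$ is given by (2).

**Theorem 1** *There is an absolute constant $\varepsilon_0>0$ such that, under Assumption 2.1:*

1. *If $T\to0$, then $W\to1$ in $L^1$.*
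2. *If $T\to t\in(0,\infty)$, then $W\to\mathcal W(t)$ in law.*
3. *If $T\to\infty$ and $T\le n^{\varepsilon_0}$, then $(\log W+T/24)/(T/2)^{1/3}$ converges to the GUE Tracy–Widom law. Here $W>0$ with probability tending to one, even if $\mathrm k$ changes sign.*

The next theorem covers every sublinear degree above the threshold.

**Theorem 2** *Suppose in addition that $\mathrm k\ge0$, and let $T\to\infty$. Then:*

1. *$T^{-1}\log\mathbb EW^q\to(q^3-q)/24$ for every $q>0$.*
2. *$T^{-1}\log\mathbb P\big(\log W\ge(y-\frac1{24})T\big)\to-\frac{4\sqrt2}3y^{3/2}$ for every $y>0$.*
3. *$T^{-1}\log W\to-\frac1{24}$ in probability.*

Both rest on a coupling with small relative error, in which $p\to0$ is a free parameter. The units of time and space are

$$
N=\frac2{\sigma^4p^5},\qquad w=\frac2{\sigma^2p^3},\qquad\text{so that}\quad w^2=\frac{2N}p,\quad \Big(\frac pw\Big)^2\sigma^2Nw=1. \tag{5}
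$$

An event has *overwhelming probability* if its complement has probability $O(p^A)$ for every $A$.

**Theorem 3** *There is an absolute $\varepsilon>0$ for which the following holds under Assumption 2.1, with $\lambda=p^{-\varepsilon}$ and uniformly in $T\in[1/\lambda,\lambda]$. Put $n=TN$, which need not be an integer. Call an integer triple $(a,b,m)$* regular *if $a$, $b$ and $m/p$ are within $\lambda^2\sqrt{n/p}$ of $n$. The letters can be coupled with $G$ so that, with overwhelming probability, every regular triple satisfies*

$$
W(a,b,m)=\big(1+O(1/\lambda)\big)\,\mathcal W\big(0,0;T,(b-a)/w\big).
$$

**Proof of Theorem 1, parts 2 and 3** Take $p=m/n$ and $\varepsilon_0=\varepsilon/10$. Since $p^5=2T/(\sigma^4n)$, we eventually have $1/\lambda\le T\le\lambda$. Apply Theorem 3 and (F2). ∎

Part 1 is proved in Appendix A, Theorem 3 in Appendix B, and Theorem 2 in Appendix C.

**Remark 3.1 (Scope)** The constant $\varepsilon_0$ is small, and we have not optimized it. We do not determine the fluctuations for $T>n^{\varepsilon_0}$. Degrees proportional to $n$, and hence the longest common subsequence, are not covered.

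## 4. Revisiting classic kernels, and an optimal test

### 4.1. String, Gaussian and signature kernels

**Example 4.1** For uniform letters from an alphabet of size $d\ge2$, take $\mathrm k(x,y)=d\,1_{x=y}$. Then $\sigma^2=d-1$, and $W$ is the number of common subsequences of length $m$, counted with multiplicity and divided by its mean. Theorems 1 and 2 apply with $T=(d-1)^2m^5/(2n^4)$. They also apply to non-uniform letters, and to Gaussian kernels on bounded data, whenever $\sigma>0$.

**Example 4.2** The discretized signature kernel in Theorem 4 of Király and Oberhauser uses second differences of the static kernel. For the linear kernel, its degree-$m$ term is (1) applied to the increments. Consider two time-augmented random walks with bounded centred steps, of covariances $\Sigma$ and $\Sigma'$. Then $\mathrm k(x,y)=1+\langle x,y\rangle$, and Theorem 1 applies if $\sigma^2=\operatorname{tr}(\Sigma\Sigma')>0$.

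The sum over all degrees has the same limits.

**Corollary 4.3** *Let $\mathrm k\ge0$, $p\to0$, $T=\sigma^4p^5n/2$ and $\vartheta=p^2/((1-p)^2\kappa)$. Parts 2 and 3 of Theorem 1 hold for*

$$
\prod_{i\le n}f_0(X_i)g_0(Y_i)\ \sum_{m\ge0}\vartheta^mK_m(X,Y)
$$

*divided by its mean.*

**Proof** The ratio is an average of the $W(n,n,m)$ with weights proportional to $\beta(n,p;m)^2$. Irregular $m$ have total weight at most $e^{-c\lambda^4}$, so their contribution has at most this mean. By (F1) and (F2), $\mathcal W(T)\ge e^{-\lambda}$ with probability tending to one. Apply Theorem 3 to the regular $m$. ∎

### 4.2. Detecting a hidden common subsequence

Let $\mathrm k\ge0$ and $p=m/n$. Define an alternative to independence as follows. Choose a uniform chain of size $m$ in $[n]^2$. Independently draw the pair of letters at each of its sites from $\mathrm k_p\,d\mu\,d\nu$, and all other letters from $f_0\,d\mu$ and $g_0\,d\nu$. For uniform words, this plants a common subsequence and leaves each word uniform.

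**Corollary 4.4** *Let $m=o(n)$. The test that rejects independence when $W\ge1$ minimizes the sum of the two error probabilities. This minimum*

1. *tends to $1$ if $T\to0$;*
2. *tends to $\mathbb E\min(1,\mathcal W(t))\in(0,1)$ if $T\to t\in(0,\infty)$;*
3. *equals $\exp\big(-(1+o(1))\,T/(36\sqrt3)\big)$ if $T\to\infty$.*

**Proof** By Definition 2.3, $W$ is the likelihood ratio. The test is therefore optimal, and its error sum is $\mathbb E\min(1,W)$. Theorem 1 gives the first two claims. For the third, apply Theorem 2 to both ends of

$$
\mathbb P(W\ge1)\le\mathbb E\min(1,W)\le\mathbb EW^{1/\sqrt3}.\qquad∎
$$

## Appendix A. Moments of chain sums

### A.1. Two inequalities

**Lemma A.1** *Let the variables $Z_i$ be independent. For finitely many $d$-element sets $S$, let $F_S$ be a bounded function of $(Z_i)_{i\in S}$ that integrates to zero in each variable. For $q\ge2$,*

$$
\Big\|\sum_SF_S\Big\|_q\le\big(2\sqrt{q-1}\big)^d\Big(\sum_S\|F_S\|_\infty^2\Big)^{1/2}.
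$$

**Proof** This is the usual symmetrization argument. Take independent copies $Z_i'$. Let $D_S$ be the alternating sum of $F_S$ over the $2^d$ ways of replacing variables by their copies, so that $F_S=\mathbb E[D_S\mid Z]$. Exchanging $Z_i$ and $Z'_i$ changes the sign of $D_S$ when $i\in S$, and leaves it unchanged otherwise. Hence $\sum D_S$ has the law of $\sum D_S\prod_{i\in S}\epsilon_i$, with independent random signs $\epsilon_i$. Apply Jensen's inequality, and then Bonami's inequality $\|\cdot\|_q\le(q-1)^{d/2}\|\cdot\|_2$ in the signs. ∎

Write $h_c=\prod_{(i,j)\in c}h(X_i,Y_j)$. A chain is determined by its sets of rows and columns. Thus, for any bounded degenerate $h$ and any coefficients $\psi$,

$$
\Big\|\sum_{|c|=r}\psi(c)h_c\Big\|_q\le C^r\Big(\sum_{|c|=r}\psi(c)^2\Big)^{1/2}. \tag{6}
$$

We also use a form of Stirling's formula. If $1\le m\le a/2$, $d=m-ap$ and $|d|\le m/2$, then

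$$
\beta(a,p;m)=\frac{m^me^{-m}}{m!}\exp\Big(-\frac{d^2}{2m}+O\Big(\frac{|d|^3}{m^2}+\frac{m+d^2}a\Big)\Big). \tag{7}
$$

A chain of size $r$ in $[a]\times[b]$ has $r+1$ *gaps*, counting those at the two ends. Gap $l$ consists of $a_l$ unused rows and $b_l$ unused columns.

**Lemma A.2** *Let $a,b\ge2m$ and $1/D\le a/b\le D$, and put $t=m^5/a^4$. Let $\psi(c)$ be the probability that a uniform chain of size $m$ contains $c$. For $r\ge1$, with $C$ depending on $D$,*

$$
\sum_{|c|=r}\psi(c)^2\le\frac{C^rt^{r/2}}{\Gamma(1+r/2)},\qquad \sum_{|c|=r,\ \min_l a_l\le a'}\psi(c)^2\le C^rt^{r/2}\sqrt{\frac{1+a'}a}.
$$

**Proof** We may assume $r\le m$. Put $p_1=m/a$ and $p_2=m/b$. Counting the ways to fill the gaps gives

$$
\psi(c)=\frac{(p_1p_2)^r}{\beta(a,p_1;m)\beta(b,p_2;m)}\sum_{m_0+\dots+m_r=m-r}\ \prod_{l=0}^r\beta(a_l,p_1;m_l)\beta(b_l,p_2;m_l). \tag{8}
$$

The denominator is at least $c/m$.

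Let $l^*$ be a gap with the most rows. Then $\alpha=p_1a_{l^*}\ge m/(2r+2)$, and the factor of this gap in (8) is at most $C/\alpha$. For $m_{l^*}\le\alpha/2$ this is Chebyshev's inequality. For larger $m_{l^*}$ it follows from $\beta(\cdot,p';j)\le C/\sqrt{1+j}$, valid for $p'\le1/2$. Therefore

$$
\psi(c)\le C(r+1)(p_1p_2)^r\prod_{l\ne l^*}u(a_l,b_l),\qquad u(a_l,b_l)=\sum_j\beta(a_l,p_1;j)\beta(b_l,p_2;j).
$$

We have $u(a_l,b_l)\le C(p_1(1+a_l))^{-1/2}$ and $\sum_{b_l\ge0}u(a_l,b_l)=1/p_2$. Hence

$$
(p_1p_2)^2\sum_{b_l}u(a_l,b_l)^2\le Cp_1^{5/2}(1+a_l)^{-1/2}.
$$

The chain is determined by $l^*$ and the other $r$ gaps. The sum of $\prod(1+a_l)^{-1/2}$ over those gaps is at most the Dirichlet integral $(\pi a)^{r/2}/\Gamma(1+r/2)$. Since $p_1^5a=t$, the first bound follows. For the second, one of these $r$ variables is at most $a'$. Its sum is at most $2\sqrt{1+a'}$, and each other sum is at most $2\sqrt a$. ∎

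### A.2. Marking the letters

Fix $\gamma\in(0,1)$ with $\gamma f_1,\gamma g_1\le1$ for all small $p$. Given the letters, independently mark row $i$ with probability $\gamma f_1(X_i)$ and column $j$ with probability $\gamma g_1(Y_j)$.

The marks are then i.i.d. Bernoulli$(\gamma)$. Given the marks, the marked letters are independent with laws $f_1\,d\mu$ and $g_1\,d\nu$. For these laws, $\tilde h=h/(f_1\otimes g_1)$ is bounded and degenerate.

Suppose that $R$ has $\tilde a$ marked rows and $\tilde b$ marked columns. Let $\tilde W$ be the average of $\prod(1+\tilde h)$ over the chains of size $m$ in the marked grid, or $0$ if there are none. When there are such chains,

$$
\tilde W=1+\sum_{c\ne\emptyset}\psi(c)\tilde h_c, \tag{9}
$$

where $\psi$ refers to the marked grid. Put $\Lambda=\beta(\tilde a,p/\gamma;m)/\beta(a,p;m)$, and define $\Lambda'$ in the same way for columns.

**Lemma A.3** *We have $W(R,m)=\mathbb E[\Lambda\Lambda'\tilde W\mid X,Y]$. Fix $q\ge2$ and $D\ge1$. If $p$ is small and $a,b\in[m/(Dp),Dm/p]$, then, with $C$ depending also on $D$,*

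$$
\|W(R,m)\|_q\le\|\Lambda\Lambda'\tilde W\|_q\le Cm\exp\Big(C\Big[mp^4+\frac{(m-pa)^2}a+\frac{(m-pb)^2}b\Big]\Big).
$$

**Proof** Let $e_i$ indicate that row $i$ is marked. For a set $I$ of $m$ rows, consider

$$
\prod_{i\in I}\frac{e_i}\gamma\prod_{i\notin I}\frac{1-pe_i/\gamma}{1-p}=\prod_i\Big(1+(1_{i\in I}-p)\frac{e_i/\gamma-1}{1-p}\Big). \tag{10}
$$

By (3), its mean given the letters is $\prod_{i\in I}f_1(X_i)\prod_{i\notin I}f_0(X_i)$. It equals $\Lambda\binom am/\binom{\tilde a}m$ if all rows of $I$ are marked, and vanishes otherwise. Multiply by the same expression for columns and by $\prod(1+\tilde h)$. Averaging over chains gives the identity.

In particular, $\Lambda$ is the average of (10) over $I$. A uniform $m$-set is a Bernoulli$(m/a)$ set conditioned on an event of probability at least $c/\sqrt m$. So $\Lambda$ is at most $C\sqrt m$ times (10) with $1_{i\in I}$ replaced by $m/a$. Hoeffding's lemma gives

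$$
\|\Lambda\|_q\le C\sqrt m\,e^{C(m-pa)^2/a}.
$$

If $\tilde a\ge\gamma a/2$ and $\tilde b\ge\gamma b/2$, then (6), (9) and Lemma A.2 bound the conditional $L^q$ norm of $\tilde W$ by $Ce^{Cmp^4}$. The opposite event has probability at most $2e^{-cm/p}$, and $|\tilde W|\le C^m$ always. Hölder's inequality finishes the proof. ∎

**Proof of Theorem 1, part 1** Here $a=b=n=m/p$, and $m-p\tilde a/\gamma$ is of order $p\sqrt n$ in probability. By (7), $\Lambda\Lambda'\to1$ in probability. It is nonnegative with mean one, so it also converges in $L^1$.

If $\tilde a,\tilde b\ge\gamma n/2$, then (6), (9) and Lemma A.2 give $\mathbb E[|\tilde W-1|\mid\text{marks}]\le CT^{1/4}$. The opposite event has probability at most $2e^{-cn}$, and on it $\Lambda\Lambda'|\tilde W-1|\le C^m$. Thus $\Lambda\Lambda'\tilde W\to1$ in $L^1$, and so does its conditional mean $W$. ∎

### A.3. Cutting a chain

Let $\pi_m(a)=p\beta(a,p;m)$. This is the law of the number of Bernoulli$(p)$ trials before success number $m+1$. Bernstein's inequality gives

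$$
\pi_m\{a:|m-pa|\ge d\}\le Ce^{-c\min(d^2/m,\,d)}. \tag{11}
$$

**Lemma A.4** *For fixed $q\ge2$, small $p$ and all $m\ge1$,*

$$
\sum_{a,b}\pi_m(a)\pi_m(b)\,\mathbb E|W(a,b,m)|^q\le Cm^qe^{Cmp^4}.
$$

**Proof** Since $f_0$ and $g_0$ have mean one and equal $1+O(p)$, Jensen's inequality gives $\mathbb E|W(a,b,m)|^q\le C^me^{Cp^2(a+b)}$. The square of this bound has average at most $C^m$ under $\pi_m\otimes\pi_m$.

By Chernoff's bound, the pairs outside $[m/(Dp),Dm/p]^2$ have mass at most $Ce^{-c_Dm}$, where $c_D\to\infty$ as $D\to\infty$. For large $D$, their contribution is bounded by Cauchy–Schwarz.

For the other pairs use Lemma A.3. There $(m-pa)^2/a\le Dp(m-pa)^2/m$. By (11), the corresponding exponential factors have bounded average when $p$ is small. ∎

Now take a uniform chain of size $m$ in $[a]\times[b]$. Give $(0,0)$ rank $0$ and $(a+1,b+1)$ rank $m+1$. To cut the chain into $L$ pieces, put $r_s=\lfloor s(m+1)/L\rfloor$ and call its site $z_s$ of rank $r_s$ a *junction*. Let $R_s$ be the rectangle strictly between $z_{s-1}$ and $z_s$, and let $m_s=r_s-r_{s-1}-1$.

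Write $\mathbf E$ for averages over chains or bridges, with the letters and the noise fixed. Conditioning on the junctions gives

$$
W(a,b,m)=\mathbf E\Phi,\qquad \Phi=\prod_{s=1}^LW(R_s,m_s)\prod_{s=1}^{L-1}\mathrm k_p(z_s), \tag{12}
$$

where $\mathrm k_p((i,j))=\mathrm k_p(X_i,Y_j)$. For fixed junctions, the factors involve disjoint sets of letters and are independent. The side lengths $(a_s,b_s)$ of the rectangles have joint probability

$$
\frac{\prod_s\pi_{m_s}(a_s)\pi_{m_s}(b_s)}{\pi_m(a)\pi_m(b)}. \tag{13}
$$

## Appendix B. Proof of Theorem 3

We write $\lambda^{O(1)}$ for a quantity bounded by $C\lambda^A$, where $A$ is absolute and does not depend on $\varepsilon$ or $q$. We choose $\varepsilon$ last, so that each of the finitely many errors $\lambda^{O(1)}p^{1/2}$ below is $O(\lambda^{-5})$.

We often use the following union bound. If $p^{-O(1)}$ variables have $L^q$ norms $O(\delta)$ for every $q$, then with overwhelming probability all are at most $\lambda^{1/4}\delta$ in absolute value. We also use that the Hoeffding and Chernoff bounds hold for sampling without replacement (Hoeffding, 1963).

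### B.1. One block

Put

$$
L=\lceil\lambda^3\rceil,\qquad \tau=T/L\in[\tfrac12\lambda^{-4},\lambda^{-2}],\qquad \eta=\lambda^{-20}.
$$

A site $(i,j)$ has *time* $i/N$ and *position* $(j-i)/w$. It is *near $s$* if both $i$ and $j$ are within $\lambda^3w/2$ of $s\tau N$.

A *block of index $s\in[L]$* is a pair $(R,m)$ with $|m-p\tau N|\le\lambda^3pw$, where $R$ is the rectangle strictly between a site near $s-1$ and a site near $s$. The positions $x,x'$ of these two sites lie in $[-\lambda^3,\lambda^3]$.

*Cells* are the squares of a grid of mesh $\rho$ that lie in $[0,T]\times[-2\lambda^3,2\lambda^3]$. Here $\rho\ll\eta$ is a fixed negative power of $\lambda$, chosen below. For a cell $Q$, sum over the sites whose time and position lie in $Q$, and put

$$
\Xi(Q)=\frac pw\sum_{(i,j)\in Q}h(X_i,Y_j).
$$

A tuple $(Q_1,\dots,Q_r)$ is *admissible for $s$* if the list consisting of $(s-1)\tau$, the times of the centres, and $s\tau$ increases by at least $\eta$ at each step. With $\varrho$ the bridge density from $((s-1)\tau,x)$ to $(s\tau,x')$, define

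$$
P_s(x,x';\Xi)=1+\sum_{r=1}^{10}\ \sum_{\text{admissible}}\varrho(\text{centres})\prod_{l=1}^r\Xi(Q_l).
$$

When the times are separated by $\eta/2$, the density $\varrho$ and its first derivatives are $\lambda^{O(1)}$. The exponent here does not depend on $\rho$.

**Proposition B.1** *The mesh $\rho$ can be chosen so that, for every $q\ge2$ and uniformly over blocks,*

$$
\|W(R,m)-1\|_q\le C\lambda^{-1/2},\qquad \|W(R,m)-P_s(x,x';\Xi)\|_q\le C\lambda^{-5}.
$$

*For $|x|,|x'|\le\lambda^3$, the same bounds hold with $\mathcal W_s(x,x')=\mathcal W((s-1)\tau,x;s\tau,x')$ in place of $W(R,m)$ and $G$ in place of $\Xi$.*

**Proof** *Step 1: the marks.* Define $\tilde\Xi(Q)=\frac p{\gamma^2w}\sum\tilde h(X_i,Y_j)$, summing over the sites of $Q$ whose row and column are marked. Since $\eta N\gg\lambda^3w$, any choice of one site from each cell of an admissible tuple is a chain in $R$. The marks of its rows and columns are conditionally independent, so

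$$
\mathbb E[P_s(x,x';\tilde\Xi)\mid X,Y]=P_s(x,x';\Xi).
$$

By Lemma A.3, it suffices to compare $\Lambda\Lambda'\tilde W$ with $1$ and with $P_s(x,x';\tilde\Xi)$.

Call the marks *even* if, in every interval of rows or columns of $R$, their number is within $\lambda\sqrt N$ of its mean. Uneven marks have probability at most $e^{-c\lambda^2}$. Their contribution is negligible by Cauchy–Schwarz, because Lemma A.3 and the trivial bound on $P_s$ give $L^{2q}$ norms $p^{-O(1)}$.

Fix even marks. Up to powers of $\lambda$, the degree $m$ is of order $p^{-4}$. Also $|m-pa|\le\lambda^{O(1)}p^{-2}$ and $|pa-p\tilde a/\gamma|\le\lambda^{O(1)}p^{-3/2}$, and likewise for columns. So (7) gives $\Lambda\Lambda'=1+O(\lambda^{O(1)}p^{1/2})$.

In Lemma A.2, $t$ is now of order $\tau$. By (6), the terms of size $r$ in (9) have norm at most $(C\tau^{1/4})^r\le(C\lambda^{-1/2})^r$. This proves the first bound. It also shows that the terms with $r>10$ contribute $O(\lambda^{-5})$.

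*Step 2: chains outside admissible tuples.* Let $r\le10$. If site $l$ of the chain $c$ has ranks $(\tilde\imath_l,\tilde\jmath_l)$ in the marked grid, put

$$
\theta_l=\tilde\imath_l/\tilde a,\qquad y_l=\sqrt{m/2}\,\big(\tilde\jmath_l/\tilde b-\tilde\imath_l/\tilde a\big).
$$

Set $\theta_0=y_0=y_{r+1}=0$ and $\theta_{r+1}=1$. Suppose that the site has time $t_l$ and position $|x_l|\le3\lambda^3$. Then evenness and (5) give, up to errors $\lambda^{O(1)}p^{1/2}$,

$$
\theta_l=\frac{t_l-(s-1)\tau}\tau,\qquad y_l=\frac{x_l-x-\theta_l(x'-x)}{\sqrt\tau}. \tag{14}
$$

A chain that belongs to no admissible tuple has a gap of at most $3\eta N$ rows, or a site with $|x_l|\ge2\lambda^3-\rho$. By Lemma A.2, the chains of the first kind have $\sum\psi^2\le C\sqrt\eta$.

For the second kind, the calculation behind (14) gives $|y_l|\ge\lambda$. A uniform chain through that site uses equally many of the first $\tilde\imath_l$ rows and the first $\tilde\jmath_l$ columns. One of these two counts must then deviate from its mean by $\lambda\sqrt{m/2}$, so $\psi(c)\le4e^{-\lambda^2}$.

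By (6), the two kinds together contribute $O(\eta^{1/4})=O(\lambda^{-5})$.

*Step 3: chains in admissible tuples.* Apply (8) in the marked grid. Put $v_l=m(\theta_{l+1}-\theta_l)$. Up to $O(1)$, the two binomial laws of gap $l$ have means $v_l$ and $v_l+\sqrt{2m}(y_{l+1}-y_l)$.

The terms with some $|m_l-v_l|>\lambda\sqrt m$ contribute at most $e^{-c\lambda^2}$. In the other terms, (7) replaces each binomial probability by a normal density of variance $v_l$, with relative error $\lambda^{O(1)}p$. Now use

$$
\varphi_v(j-\alpha)\varphi_v(j-\alpha')=\varphi_{2v}(\alpha-\alpha')\,\varphi_{v/2}\big(j-\tfrac{\alpha+\alpha'}2\big).
$$

Summing the product of the last factors over $(m_l)$ gives a Riemann sum for their convolution. It equals $\varphi_{m/2}(0)$, with relative error $\lambda^{O(1)}m^{-1/2}$. The denominator of (8) is $\varphi_{2m}(0)\varphi_{m/2}(0)(1+O(p))$. Therefore

$$
\psi(c)=\Big(\frac{m^2}{\tilde a\tilde b\sqrt{2m}}\Big)^r\Big(\frac{\prod_{l=0}^r\varphi_{\theta_{l+1}-\theta_l}(y_{l+1}-y_l)}{\varphi_1(0)}+O(\lambda^{O(1)}p)\Big).
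$$

By (5), (14) and Brownian scaling, this becomes

$$
\psi(c)=\Big(\frac p{\gamma^2w}\Big)^r\Big(\varrho(\text{centres})+O\big(\lambda^{O(1)}(\rho+p^{1/2})\big)\Big).
$$

The main term is the coefficient of $\tilde h_c$ in $P_s(x,x';\tilde\Xi)$. There are at most $(C\lambda^3Nw)^r$ such chains. By (5) and (6), the errors contribute $\lambda^{O(1)}(\rho+p^{1/2})$, with an exponent that does not depend on $\rho$. A sufficiently small fixed power $\rho$ of $\lambda$ makes this $O(\lambda^{-5})$.

*Step 4: the continuum.* Integrating over positions gives

$$
\int\varrho^2\,dx_1\cdots dx_r=\sqrt{4\pi\tau}\,\prod_{l=0}^r(4\pi\Delta t_l)^{-1/2},
$$

where the $\Delta t_l$ are the time gaps. The largest gap is at least $\tau/(r+1)$. So the $r$-th kernel in (4) has squared norm at most $C^r\tau^{r/2}$. For $r\le10$, its part with a gap below $2\eta$ has squared norm $O(\sqrt\eta)$. Positions outside the cells contribute at most $e^{-c\lambda^2}$. On admissible tuples, replacing $\varrho$ by its value at the centres costs $\lambda^{O(1)}\rho$. Gaussian hypercontractivity, in place of (6), gives both bounds. ∎

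### B.2. From letters to white noise

We use the coupling of Zaitsev in the form (1.1) of Berthet and Mason (2006). A sum of independent centred vectors in $\mathbb R^d$, each of norm at most $H$, can be coupled with a centred Gaussian vector of the same covariance. Their distance exceeds $\delta$ with probability at most $Cd^2\exp(-c\delta/(d^2H))$.

**Lemma B.2** *There is a coupling in which, with overwhelming probability, all cells satisfy $|G(Q)|\le1$ and $|\Xi(Q)-G(Q)|\le\lambda^{O(1)}p^{1/2}$.*

**Proof** Condition on $Y$. The vector $\Xi$ has dimension $\lambda^{O(1)}$. The rows contribute independent centred vectors of norm $\lambda^{O(1)}p$. So, with overwhelming probability, $\Xi$ is within $p^{1/2}$ of a conditionally Gaussian vector with covariance

$$
\Sigma_{QQ'}=\Big(\frac pw\Big)^2\sum_{j,j'}n_{jj'}\,h_2(Y_j,Y_{j'}),\qquad h_2(y,y')=\int h(x,y)h(x,y')\,\mu(dx).
$$

Here $n_{jj'}\le w$ counts the rows $i$ with $(i,j)\in Q$ and $(i,j')\in Q'$. At most $\lambda^{O(1)}Nw$ of these numbers are nonzero.

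The kernel $h_2$ is degenerate. By Lemma A.1, the terms with $j\ne j'$, and the centred terms with $j=j'$, have $L^q$ norm at most

$$
\lambda^{O(1)}\frac{p^2}w\sqrt{Nw}=\lambda^{O(1)}p.
$$

Terms with $j=j'$ occur only if $Q=Q'$. By (5), their total mean is $\rho^2+O(\lambda^{O(1)}p)$. Hence, with overwhelming probability, $\Sigma=\rho^2I+O(p^{1/2})$ entrywise.

Write the Gaussian vector as $\rho^{-1}\Sigma^{1/2}(G(Q))_Q$, where $(G(Q))_Q$ has law $\mathcal N(0,\rho^2I)$ given $Y$. Extend these cell values to a white noise. Both bounds follow. ∎

Let $\bar P_s(x,x')$ be $P_s(x,x';G)$ truncated to $[\frac12,\frac32]$, and put

$$
F(x_0,\dots,x_L)=\prod_{s=1}^L\bar P_s(x_{s-1},x_s)\in[2^{-L},2^L].
$$

On the event of Lemma B.2, each $\bar P_s$ and $\log F$ are $\lambda^{O(1)}$-Lipschitz.

Fix a regular triple $(a,b,m)$, and let $B$ be a Brownian bridge from $(0,0)$ to $(T,(b-a)/w)$. Put $V=\mathbf EF(B(0),B(\tau),\dots,B(T))$. We show that both sides in Theorem 3 equal $(1+O(1/\lambda))V$ with overwhelming probability. A union bound over the regular triples then proves the theorem.

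### B.3. Joining the discrete blocks

Use (12) with $L$ pieces. The factors $\mathrm k_p(z_s)$ are not close to one, so they must be averaged.

Let $\ell=\lceil1/p\rceil$. For $0<s<L$, call the sites of ranks $r_s\pm\ell$ *anchors*. They are *good* if, for each $s$, both are near $s$ and they differ in each coordinate by an amount in $[\ell/p,4\ell/p]$. Since $\sqrt{n/p}\le\lambda^{1/2}w$, the Hoeffding and Chernoff bounds show that bad anchors have probability at most $e^{-c\lambda^5}$.

*Bad anchors.* By (7), $\pi_m(a)\pi_m(b)\ge e^{-C\lambda^4}$. So (13) and Lemma A.4 give

$$
\mathbb E\mathbf E\Phi^2\le e^{C\lambda^4}p^{-CL}\le e^{C'\lambda^4}.
$$

By Cauchy–Schwarz and Markov's inequality, $|\mathbf E[\Phi1_{\rm bad}]|\le e^{-\lambda^4}$ with overwhelming probability. This is negligible, since $V\ge2^{-L}$.

*Good anchors.* Given good anchors, the junctions are independent and each $(R_s,m_s)$ is a block. The two coordinates of $z_s$ are independent, and each has point probabilities at most $3p$. Apply Lemma A.1 to $f_1-1$, $g_1-1$ and $h$. It shows that $\mathbf E[\mathrm k_p(z_s)\mid\text{anchors}]=1+O(\sqrt p)$ in every $L^q$.

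Let $x_s$ be the position of the lower anchor, with $x_0=0$ and $x_L=(b-a)/w$. It differs from the position of $z_s$ by $O(p)$. There are $p^{-O(1)}$ blocks and pairs of anchors. By Proposition B.1 and Lemma B.2, with overwhelming probability all of them satisfy

$$
W(R_s,m_s)=\bar P_s(x_{s-1},x_s)+\zeta_s,\quad |\zeta_s|\le\lambda^{-4},\qquad \big|\mathbf E[\mathrm k_p(z_s)\mid\text{anchors}]-1\big|\le\lambda^{-4}.
$$

Given the anchors, $\zeta_s$ depends only on $z_{s-1}$ and $z_s$.

Expand $\Phi$ in the $\zeta_s$. In a term with $d$ such factors, bound $\mathrm k_p$ by a constant at the at most $2d$ adjacent junctions, and average over the other junctions. The result is at most $(C\lambda^{-4})^d(1+\lambda^{-4})^LF$ in absolute value. Since $L\lambda^{-4}=O(1/\lambda)$, summing gives

$$
\mathbf E[\Phi\mid\text{anchors}]=(1+O(1/\lambda))\,F(x_0,\dots,x_L). \tag{15}
$$

*Replacing the chain by a bridge.* Take $a$ independent uniform variables on $[0,1]$. Let the rows $i_1<\dots<i_m$ be the ranks of the first $m$ of them, and let $U_1<\dots<U_m$ be their values.

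By Komlós, Major and Tusnády (1975), the empirical distribution function $\hat F$ of these $m$ values can be coupled with a standard bridge $B_1$ so that

$$
\mathbb P\Big(\sup_u\big|m(\hat F(u)-u)-\sqrt mB_1(u)\big|>C\log m+y\Big)\le Ce^{-cy}.
$$

Combine this with Hoeffding's inequality for the ranks and with the Brownian modulus of continuity. Outside probability $e^{-c\lambda^4}$, for all $r$,

$$
i_r=aU_r+O(\lambda^2\sqrt n),\qquad U_r=\frac rm-\frac{B_1(r/m)+O(\lambda^{O(1)}p)}{\sqrt m}.
$$

Treat the columns in the same way, with an independent bridge $B_2$. By (5),

$$
\frac{j_r-i_r}w=\frac rm\cdot\frac{b-a}w+\sqrt{T/2}\,(B_1-B_2)(r/m)+O(\lambda^{O(1)}p^{1/2}).
$$

The main term is a copy of $B$ at time $rT/m$. Thus $\max_s|x_s-B(s\tau)|\le\lambda^{O(1)}p^{1/2}$, outside a probability $e^{-c\lambda^4}$ that is much smaller than $4^{-L}/\lambda$. Together with (15) and the bounds on $F$, this proves

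$$
W(a,b,m)=(1+O(1/\lambda))V.
$$

### B.4. Joining the continuous blocks

Let $E$ be the event that $|B|\le\lambda^3$ throughout. Its complement has probability at most $e^{-c\lambda^5}$. Evaluate each factor at the corresponding points of $B$, and put

$$
V_s=\mathbf E\Big[1_E\prod_{l\le s}\mathcal W_l\prod_{l>s}\bar P_l\Big].
$$

Then $V_0=(1+O(1/\lambda))V$. By (F1), the difference $\mathcal W(0,0;T,(b-a)/w)-V_L$ is nonnegative and has mean at most $e^{-c\lambda^5}$. So it is negligible with overwhelming probability.

Since $\bar P_s\ge\frac12$, the quantity $|V_s/V_{s-1}-1|$ is at most twice an average of $|\mathcal W_s-\bar P_s|$ over endpoints in $[-\lambda^3,\lambda^3]$. The averaging measure is built from the other factors. It is therefore independent of the noise between times $(s-1)\tau$ and $s\tau$. Moreover,

$$
|\mathcal W_s-\bar P_s|\le|\mathcal W_s-P_s|+|\mathcal W_s-1|\,1_{|\mathcal W_s-1|>1/2}.
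$$

By Proposition B.1, both terms are $O(\lambda^{-5})$ in every $L^q$. Jensen's inequality gives the same bound for $V_s/V_{s-1}-1$. With overwhelming probability, all $L$ ratios are therefore $1+O(\lambda^{-4})$, and $V_L=(1+O(1/\lambda))V$. This proves Theorem 3. ∎

## Appendix C. Proof of Theorem 2

Let $p=m/n$ and $\Theta(q)=(q^3-q)/24$. Fix a large constant $K$, and put

$$
S=\Big\lceil\frac T{K\log(1/p)}\Big\rceil,\qquad T_0=T/S,\qquad n_0=n/S.
$$

Then $T_0\to\infty$ and $T_0\le K\log(1/p)\le\lambda$. Apply Theorem 3 with $T_0$ and $n_0$. Uniformly over regular triples,

$$
\mathbb EW(a,b,m')^q=\exp\big((\Theta(q)+o(1))T_0\big). \tag{16}
$$

Indeed, (F3) gives this for $\mathcal W$. By Lemma A.3 and (F3), the moments of order $2q$ of both variables are bounded by a power of $1/p$. So the exceptional event of the coupling contributes $O(p^A)$ for every $A$. This is negligible, because the right side of (16) is at least $p^K$.

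If $S=1$, part 1 is (16), and part 3 follows from Theorem 3 and (F2). For those two parts we may therefore assume $S\ge2$. Then

$$
S\log(1/p)\le2T/K. \tag{17}
$$

So the loss of a fixed power of $p$ in each piece disappears as $K\to\infty$.

### C.1. Moments

*Lower bound.* Split $[n]$ into $S$ intervals of lengths $n_s=n_0+O(1)$. Let $D_s$ be the corresponding diagonal squares. For any splitting $m=\sum m_s$, keep only the chains with $m_s$ sites in each $D_s$. Since $\mathrm k\ge0$,

$$
W\ge\prod_{s=1}^S\beta(n_s,p;m_s)^2\,W(D_s,m_s). \tag{18}
$$

Take $m_s=pn_0+O(1)$. Then $\beta(n_s,p;m_s)\ge p^3$ by (7), and the factors are independent. By (16) and (17),

$$
\log\mathbb EW^q\ge\big(\Theta(q)-12q/K-o(1)\big)T.
$$

*Upper bound.* Use (12) and (13) with $S$ pieces, and put $q'=\min(q,1)$. For $q\le1$ use subadditivity of $u\mapsto u^q$, and for $q\ge1$ use Jensen's inequality. Since $\pi_m(n)^2\ge cp^2/m$,

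$$
\mathbb EW^q\le\frac{C^Sm}{p^2}\prod_{s=1}^S\ \sum_{a,b}\big(\pi_{m_s}(a)\pi_{m_s}(b)\big)^{q'}\,\mathbb EW(a,b,m_s)^q.
$$

Each inner sum has at most $p^{-7}$ regular terms, and (16) applies to them. The irregular terms sum to at most $e^{-c\lambda^4}$. For $q\le1$, this follows from (11) and $\mathbb EW(a,b,m_s)^q\le1$. For $q\ge1$, it follows from (11), Cauchy–Schwarz and Lemma A.4.

Finally, $\log m=\log T+4\log(1/p)+O(1)$. So (17) gives

$$
\log\mathbb EW^q\le\big(\Theta(q)+C/K+o(1)\big)T,
$$

with $C$ independent of $K$. Letting $K\to\infty$ proves part 1.

### C.2. The upper tail

Markov's inequality with $q=\sqrt{8y}$ gives the upper bound, because $qy-q^3/24=\frac{4\sqrt2}3y^{3/2}$.

For the lower bound, take $y'>y$ and $q=\sqrt{8y'}$, and tilt the law by $W^q/\mathbb EW^q$. Apply Markov's inequality and part 1 at exponents on either side of $q$. This shows that, under the tilted law,

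$$
T^{-1}\log W\to\Theta'(q)=y'-\tfrac1{24}\quad\text{in probability}.
$$

Undoing the tilt gives the lower bound with rate $q\Theta'(q)-\Theta(q)=\frac{4\sqrt2}3y'^{3/2}$. Let $y'\downarrow y$.

### C.3. The typical value

The upper bound in part 3 follows from part 2.

For the lower bound, fix $\delta>0$. Call $D_s$ *good* if $W(D_s,m')\ge\frac12e^{-(1/24+\delta)T_0}$ for all regular degrees $m'$. Since $S\ge2$, we have $T_0\ge\frac K2\log(1/p)$. By Theorem 3 and (F4), a square is bad with probability at most $p^{20}$, once $K$ is large in terms of $\delta$. So, with probability tending to one, the fraction of bad squares is at most $p^{10}$.

Apply (18) with $m_s=0$ on the bad squares, and share $m$ as evenly as possible among the good ones. Since $pn_0=o(p^{-5})$, the good squares still have $m_s=pn_0+O(1)$. Each bad square contributes a factor at least $e^{-Cpn_0}\ge e^{-p^{-5}}$, because $f_0,g_0\ge1-Cp$. Hence

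$$
\log W\ge-\big(\tfrac1{24}+\delta\big)T-7S\log(1/p)-Sp^5.
$$

Use (17), let $K\to\infty$, and then let $\delta\to0$. ∎
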